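# Projection Pursuit Gaussian Process Regression Attains the One-Dimensional Rate with Unknown Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tuo (2020) give the rate $n^{-\nu}\sqrt{\log n}$ for the uniform error of Gaussian process regression with an additive Matérn correlation of smoothness $\nu$. That result does not cover their projection pursuit model, which has $M$ components along directions learned from the data. We prove the same rate for the projection pursuit model, for every fixed $M$ and every input dimension $d$. On any convex polytope, one deterministic sequence of design points works for all $M$, all $\nu$ and all directions. The directions may be linearly dependent or arbitrarily close, and the constant does not depend on them. The rate is unchanged when they are estimated by maximum likelihood from slightly perturbed outputs. We also show that the rate is optimal, and that random Latin hypercube designs cannot guarantee a rate better than $n^{-\nu/d}$. Complete proofs are in the Supplementary Materials at the end of the article.

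## 1 Introduction

Expensive computer codes are often replaced by Gaussian process surrogates fitted to a limited number of runs. Under an isotropic Matérn correlation of smoothness $\nu$ in $d$ dimensions, the best uniform error from $n$ runs has order $n^{-\nu/d}\sqrt{\log n}$ (Tuo and Wang, 2020). Faster rates require structure. The main theoretical result of Chen and Tuo (2020) is the rate $n^{-\nu}\sqrt{\log n}$ for additive correlations. Because additivity is restrictive, they propose fitting a sum of $M\ge d$ univariate processes along learned directions, building on Friedman and Stuetzle (1981) and Gilboa et al. (2013). They give no error bound for this model.

The difficulty is that the design must be chosen before the directions are known. For a known kernel, good designs for the uniform norm can be obtained by greedy or determinant-based selection (Santin and Haasdonk, 2017; Neumayer et al., 2026; Neumayer and Ullrich, 2026). These designs depend on the kernel, and hence on the directions. Recovery with unknown directions has been studied for a single ridge function $f(w^Tx)$ on the cube, where Cohen et al. (2012) and Doerr and Mayer (2019) obtain univariate rates by adaptive sampling. Mayer et al. (2015) show that the problem is much harder on the ball. Fornasier et al. (2018) treat sums of ridge functions by active sampling, assuming smooth profiles and nondegenerate directions.

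In this work we construct one non-adaptive design on which projection pursuit Gaussian process regression has error $O(n^{-\nu}\sqrt{\log n})$. The bound holds up to the boundary of the region, uniformly over all configurations of the directions, whether they are known or estimated. To our knowledge, this is the first bound of the optimal order for sums of ridge functions with unrestricted unknown directions and noiseless evaluations.

Section 2 recalls the models. Section 3 states the upper bounds and describes the design. Section 4 gives lower bounds, and Section 5 discusses the limitations. The proofs follow in the Supplementary Materials.

## 2 Review on additive and projection pursuit Gaussian processes

Let $\Phi$ be a one-dimensional Matérn correlation function with smoothness $\nu>0$ and any fixed scale. Write $e(t)=\exp(2\pi it)$. We use only that $\Phi(0)=1$ and
$$\Phi(t)=\int_{\mathbb R}e(t\xi)S(\xi)\,d\xi,\qquad S(\xi)=S(-\xi)\asymp(1+\xi^2)^{-\nu-1/2}. \tag{1}$$
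Unless stated otherwise, the input region $\Omega\subset\mathbb R^d$ is a compact convex polytope with nonempty interior, such as $[0,1]^d$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the uniform norm on $\Omega$.

### 2.1 The projection pursuit model

Let $\mathcal W_M$ be the set of lists $W=(w_1,\dots,w_M)$ of vectors in $\mathbb R^d$ with $\|w_k\|\le1$. Any other bound on the lengths can be absorbed in the scale of $\Phi$. Let $Z_1,\dots,Z_M$ be independent, continuous, centered Gaussian processes on $\mathbb R$ with covariance $\Phi(t-t')$. The model and its covariance kernel are
$$Z_W(x)=\frac1{\sqrt M}\sum_{k=1}^MZ_k(w_k^Tx),\qquad k_W(x,x')=\frac1M\sum_{k=1}^M\Phi\big(w_k^T(x-x')\big).$$

For a design $X=(x_1,\dots,x_n)$ and $V\in\mathcal W_M$, put $K_V=(k_V(x_i,x_j))_{ij}$ and $r_V(x)=(k_V(x,x_i))_i$. Given responses $Y$ and a nugget $\delta$, the predictor and the likelihood loss of Chen and Tuo (2020) are
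$$\hat Z_V(x)=r_V(x)^T(K_V+\delta I)^{-1}Y, \tag{2}$$
$$\mathcal L(V)=Y^T(K_V+\delta I)^{-1}Y+\log\det(K_V+\delta I). \tag{3}$$
When $\delta=0$, the inverse in (2) is the pseudo-inverse.

### 2.2 Additive models and one-dimensional projections

The additive model is the case where $M=d$ and the $w_k$ are the coordinate vectors. Chen and Tuo (2020) state their rate for designs with good projections, and name Latin hypercubes as an example.

Evenly spread one-dimensional projections are not sufficient by themselves. For $d=2$, equally spaced points on the diagonal of $[0,1]^2$ form a Latin hypercube. The data then depend only on $Z_1+Z_2$, while $Z_W(1,0)-Z_W(0,1)$ depends only on the independent process $Z_1-Z_2$. So the error does not tend to zero. A design must also separate the components, and in the projection pursuit model it must do so for all directions at once. Our proofs do not use the additive result.

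## 3 A universal design for projection pursuit Gaussian process regression

Algorithm 1, at the end of this section, defines a sequence $x_1,x_2,\dots$ in $\Omega$ that depends only on $\Omega$. In this section $X$ consists of its first $n\ge2$ points. Constants $C$ depend only on $\Omega$, $M$ and $\Phi$, unless stated otherwise.

**Theorem 1 (arbitrary directions).** *Let $W\in\mathcal W_M$, $Y=Z_W(X)$ and $0\le\delta\le n^{-2\nu}$. Then*
$$\mathbb E\|Z_W-\hat Z_W\|_\infty\le Cn^{-\nu}\sqrt{\log n}.$$

Now suppose that $W$ is unknown. The loss (3) corresponds to data with noise of variance $\delta$. To make it the exact likelihood, we add such noise to the outputs of the code. Its variance may be as small as any fixed power of $1/n$.

**Theorem 2 (estimated directions).** *Fix $a\ge2\nu$ and let $n^{-a}\le\delta\le n^{-2\nu}$. Let $W\in\mathcal W_M$ and $Y=Z_W(X)+\sqrt\delta\,\varepsilon$, where $\varepsilon\sim N(0,I)$ is independent of $Z_W$. Let $\hat W\in\mathcal W_M$ be any estimator with*
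$$\mathcal L(\hat W)\le\min_{V\in\mathcal W_M}\mathcal L(V)+\log n .$$
*Then, with $C$ depending also on $a$,*
$$\mathbb E\|Z_W-\hat Z_{\hat W}\|_\infty\le Cn^{-\nu}\sqrt{\log n}.$$

No identifiability is assumed, and we do not claim that $\hat W$ is close to $W$. Both theorems rest on the following property of the design.

**Proposition 1.** *For every $W\in\mathcal W_M$ and $x\in\Omega$ there is $\lambda\in\mathbb R^n$ with $\|\lambda\|\le C$ such that*
$$\operatorname{Var}\Big(Z_1(w_k^Tx)-\sum_{i=1}^n\lambda_iZ_1(w_k^Tx_i)\Big)\le Cn^{-2\nu},\qquad k=1,\dots,M.$$

The point is that the same weights serve all $M$ directions. Proposition 1 also gives a bound for deterministic functions and exact data. It holds for any fitted directions, including those produced by gradient descent with early stopping. Let $\|\cdot\|_W$ be the norm of the reproducing kernel Hilbert space of $k_W$. By (1), this space consists of the functions $\sum_kf_k(w_k^Tx)$ with $f_k\in H^{\nu+1/2}(\mathbb R)$.

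**Corollary 1.** *Let $W\in\mathcal W_M$, $\|f\|_W<\infty$, $Y=f(X)$ and $0<\delta\le n^{-2\nu}$. For every $V\in\mathcal W_M$,*
$$\|f-\hat Z_V\|_\infty\le Cn^{-\nu}\Big(\|f\|_W+\sqrt{Y^T(K_V+\delta I)^{-1}Y}\Big).$$
*If $V$ minimizes $Y^T(K_V+\delta I)^{-1}Y$, then $\|f-\hat Z_V\|_\infty\le 2Cn^{-\nu}\|f\|_W$.*

We now describe the design. Its points lie on line segments of finite total length, so $n$ points give a spacing of order $1/n$. The segments are offset from one another by algebraic numbers, which separates the components. They accumulate at the boundary, which keeps the prediction accurate near faces and corners.

Rescaling $\Omega$ only changes the scale of $\Phi$, so assume $\operatorname{diam}\Omega\le1$. Let $\ell_1,\dots,\ell_F$ be the affine functions that give the distances from a point of $\Omega$ to the hyperplanes of its facets. Put
$$\rho(x)=\min_i\ell_i(x),\qquad \|v\|_x=\max_i\frac{|v^T\nabla\ell_i|}{\ell_i(x)},$$
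where the norm $\|\cdot\|_x$ is defined for interior $x$. Its unit ball is $\{v:x\pm v\in\Omega\}$, a translate of the region introduced by Macbeath (1952).

**Algorithm 1 (construction of the design).** Carry out Steps 1–4 for each $M\ge1$. They use a constant $0<\kappa\le1/(16(2Md+1))$, depending only on $\Omega$ and $M$, which is fixed in the proof of Lemma 3.

1. Put $s=2dM^2$ and $\alpha_j=2^{j/(s+1)}$ for $0\le j\le s$. Let $A\subset[0,2M]$ be the set of sums of at most $M-1$ of these numbers, with repetition allowed and $0$ included. Let $U$ be a set of $M(d-1)+1$ unit vectors, any $d$ of which are linearly independent.
2. Partition the interior of $\Omega$ according to the integer vector $(\lfloor-\log\ell_i(x)/\log(1+\kappa)\rfloor)_{i\le F}$. In each nonempty class choose a point $p$. Choose $b_1,\dots,b_d$ in the unit ball of $\|\cdot\|_p$ to maximize $|\det(b_1,\dots,b_d)|$.
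3. Call the points $c=p+\kappa\sum_{i=1}^da_ib_i$, with $a_1,\dots,a_d\in A$, the *centers* of $p$.
4. For $h=1,\frac12,\frac14,\dots$, put
$$X_{M,h}=\{c+jhu:\ c\text{ a center},\ \rho(c)\ge h,\ u\in U,\ j\in\mathbb Z,\ |jh|\le\rho(c)\}.$$
Choose $N_M\ge1$ such that $|X_{M,h}|\le N_M/h$ for all $h$.
5. For $i=1,2,\dots$, append to the sequence the points not yet listed of all sets $X_{M,h}$ with $2^MN_M/h\le2^i$.

Section S.2 verifies that $N_M$ exists.

## 4 Lower bounds and comparison with Latin hypercube designs

In this section $\tilde Z$ is any predictor computed from $Z_W(X)$, from $W$ itself and from independent randomization. The design $X$ has $n\ge2$ points. The constants $c_*>0$ do not depend on $n$, $X$ or $\tilde Z$.

**Theorem 3.** *Write $\mathrm{err}=\mathbb E\|Z_W-\tilde Z\|_\infty$.*

1. *Fix $W$ with $w_1\ne0$. For every design, $\mathrm{err}\ge c_*n^{-\nu}\sqrt{\log n}$.*
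2. *Let $\Omega=[0,1]^d$ and $w_1=d^{-1/2}(1,\dots,1)^T$. Suppose $X$ is random, independent of $Z_1,\dots,Z_M$, and each $x_i$ is uniform on $\Omega$. Then $\mathrm{err}\ge c_*n^{-\nu/d}$.*
3. *Let $\Omega=[0,1]^d$, $M=1$ and $N=\lceil n2^{-d}\rceil$. For every design there is a unit vector $w_1$ with $\mathrm{err}\ge c_*(\sqrt d\,N)^{-\nu}\sqrt{\log(N+1)}$. Here $c_*$ depends only on $\Phi$.*
4. *Let $\Omega$ be the Euclidean unit ball, $d\ge2$ and $M=1$. For every design there is a unit vector $w_1$ with $\mathrm{err}\ge c_*n^{-2\nu/(d-1)}$.*

Part 1 shows that the rate in Theorems 1 and 2 is optimal, including the logarithm. It is essentially the one-dimensional bound of Tuo and Wang (2020). Part 2 covers random Latin hypercubes and independent uniform sampling. With these designs, the exponent can be as poor as in the isotropic model.

Part 3 shows that on the cube the constant must grow exponentially with $d$, whatever design is used. Part 4 shows that the polytope cannot be replaced by an arbitrary convex body when $d\ge4$. These two parts adapt the corner and cap arguments of Doerr and Mayer (2019) and Mayer et al. (2015) to Gaussian processes.

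## 5 Discussion

With a suitable design, neither passing from coordinate axes to arbitrary directions nor estimating those directions changes the order of the uniform error.

The results concern the rate in $n$ for fixed $M$ and $d$. Our constants grow quickly with both, and we have not optimized them. The theorems therefore do not explain the small-sample behavior observed by Chen and Tuo (2020), where $M$ is comparable to $n$. Theorem 2 takes $\Phi$ as known and requires a near-global minimizer of (3). We do not show that gradient descent finds one, although Corollary 1 applies to its output in any case.

## Supplementary Materials

For a continuous function $B$ on $\mathbb R$, put
$$[B]_q=\sup_{T>0}\Big(\frac1{2T}\int_{-T}^T|B(\xi)|^q\,d\xi\Big)^{1/q}.$$
Then $[B(\theta\,\cdot)]_q\le[B]_q$ for every real $\theta$. This invariance under dilation is what makes our bounds uniform in the directions.

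An entire function $B$ has *radius* $r$ if $|B(\xi)|\le C'(1+|\xi|)^{N'}\exp(2\pi r|\operatorname{Im}\xi|)$ for some $C'$ and $N'$. Radii add under multiplication. By the Paley–Wiener–Schwartz theorem, such a $B$ is the Fourier transform of a distribution supported in $[-r,r]$.

In Sections S.1 and S.2, constants depend only on $\Omega$ and $M$.

### S.1 Interpolation of exponentials

**Lemma 1.** *Let $q=2d(M+1)$. There are constants $C_0,C$, depending only on $d$ and $M$, with the following property. For all $y\in[-1,1]$ and $\theta_1,\dots,\theta_M\in\mathbb R$, there are entire functions $B_a$, $a\in A$, of radius $C_0\max_k|\theta_k|$ and with $[B_a]_q\le C$, such that*
$$e(y\theta_k\xi)=\sum_{a\in A}B_a(\xi)\,e(a\theta_k\xi),\qquad k=1,\dots,M,\quad\xi\in\mathbb R .$$

The proof borrows two ideas from deconvolution. One is to solve a Bézout equation with compactly supported distributions (Berenstein et al., 1983; Casey and Walnut, 1994). The other is to use badly approximable widths (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011).

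*Proof.* **Step 1: a majorant.** For integers $m\ne0$, let $\epsilon_m=\max_{1\le j\le s}\operatorname{dist}(m\alpha_j,\mathbb Z)$. The numbers $1,\alpha_1,\dots,\alpha_s$ form a basis of a real number field of degree $s+1$. For any such basis, Perron's theorem (Cassels, 1957, Chapter V) gives $c_0>0$ with $\epsilon_m\ge c_0|m|^{-1/s}$ for all $m\ne0$.

Hence the points $m(\alpha_1,\dots,\alpha_s)$, $|m|\le N$, are $c_0(2N)^{-1/s}$-separated modulo $\mathbb Z^s$. The number of $0<|m|\le N$ with $\epsilon_m\le\epsilon$ is zero if $\epsilon<c_0N^{-1/s}$. Otherwise it is at most $CN\epsilon^s$, by comparing volumes. Summing over dyadic $\epsilon$ gives
$$\sum_{0<|m|\le N}\epsilon_m^{-(s-1)}\le CN. \tag{4}$$

Define
$$g(t)=1+\sum_{m\ne0}\epsilon_m^{-1}(1+|t-m|)^{-2},\qquad t\in\mathbb R.$$
The series converges locally uniformly because $s\ge2$, and
$$g(t+t')\le(1+|t'|)^2g(t). \tag{5}$$
By Hölder's inequality, $g(t)^{s-1}\le C+C\sum_{m\neq 0}\epsilon_m^{-(s-1)}(1+|t-m|)^{-2}$. Integrate this over $[-T,T]$ with $T\ge1$, and use (4). The terms with $|m|\le2T$ contribute at most $CT$. The others contribute at most $CT\sum_{|m|>2T}\epsilon_m^{-(s-1)}m^{-2}\le C$. Since $g$ is bounded on $[-1,1]$, we obtain
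$$[g]_{s-1}<\infty. \tag{6}$$

**Step 2: a Bézout identity.** Put $G_j(z)=e(\alpha_jz)-1$ for $0\le j\le s$. For each $m\neq0$ choose $j(m)\ge1$ attaining the maximum in $\epsilon_m$, so that $|G_{j(m)}(m)|\ge4\epsilon_m$. Let $\psi(z)=(\sin(\pi z)/(\pi z))^2$, and define
$$Q_j(z)=\sum_{m:\,j(m)=j}\frac{\psi(z-m)}{G_j(m)}\quad(1\le j\le s),\qquad Q_0=\frac{1-\sum_{j=1}^sQ_jG_j}{G_0}.$$
We have $|\psi(z)|\le C(1+|\operatorname{Re}z|)^{-2}\exp(2\pi|\operatorname{Im}z|)$, so $Q_1,\dots,Q_s$ are entire. The numerator of $Q_0$ vanishes at every nonzero integer. The zeros of $G_0$ are the integers, and they are simple. Thus $Q_0$ is holomorphic except for a simple pole at $0$. Moreover,
$$\sum_{j=0}^sQ_jG_j=1,\qquad |Q_j(z)|\le Cg(\operatorname{Re}z)\exp(C|\operatorname{Im}z|)\quad\text{for }|z|\ge\tfrac14. \tag{7}$$
For $j\ge1$, the bound follows from the definition of $g$. For $j=0$, it holds outside the open discs of radius $1/4$ around the integers, where $|G_0|$ is bounded below. It extends into the discs around nonzero integers by the maximum principle and (5).

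**Step 3: a Newton expansion.** For $\mathbf z=(z_0,\dots,z_M)\in\mathbb C^{M+1}$, put $\Gamma(\mathbf z)=\max_{0\le k,l\le M}g(\operatorname{Re}(z_k-z_l))$. Let $\mathcal E_N$ be the class of entire functions $H$ satisfying
$$|H(\mathbf z)|\le C\,\Gamma(\mathbf z)^N\exp(C\|\operatorname{Im}\mathbf z\|)$$
for some $C$. For $1\le k\le M$ and $0\le j\le s$, define
$$P_kH(\mathbf z)=H(z_k,z_1,\dots,z_M),\qquad D_{k,j}H=(H-P_kH)\,Q_j(z_0-z_k).$$

The operator $P_k$ preserves $\mathcal E_N$. The function $D_{k,j}H$ is entire, because $H-P_kH$ is divisible by $z_0-z_k$. If $H\in\mathcal E_N$, then $D_{k,j}H\in\mathcal E_{N+1}$. Indeed, the required bound follows from (7) when $|z_0-z_k|\ge1/4$, and elsewhere from the maximum principle in $z_0$ and (5). For both operators, the new constant depends only on the old one and on $N,d,M$. By (7),
$$H=P_kH+\sum_{j=0}^sG_j(z_0-z_k)\,D_{k,j}H.$$

Take $H(\mathbf z)=e(yz_0)$, which lies in $\mathcal E_0$ uniformly in $|y|\le1$. Applying the last identity successively for $k=1,\dots,M$ gives
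$$e(yz_0)=\sum_{k=1}^M\ \sum_{j_1,\dots,j_{k-1}}\big(P_kD_{k-1,j_{k-1}}\cdots D_{1,j_1}H\big)\prod_{l<k}G_{j_l}(z_0-z_l)+\text{remainder}.$$
Each term of the remainder is an entire function times $\prod_{l=1}^MG_{j_l}(z_0-z_l)$. So the remainder vanishes when $z_0\in\{z_1,\dots,z_M\}$.

The coefficients in parentheses lie in $\mathcal E_{M-1}$ and do not depend on $z_0$. Expanding $G_j(z_0-z_l)=e(\alpha_jz_0)e(-\alpha_jz_l)-1$, we obtain functions $\tilde B_a\in\mathcal E_{M-1}$, independent of $z_0$, with
$$e(yz_k)=\sum_{a\in A}\tilde B_a(z_1,\dots,z_M)\,e(az_k),\qquad k=1,\dots,M.$$
Put $B_a(\xi)=\tilde B_a(\theta_1\xi,\dots,\theta_M\xi)$. Taking $z_0=z_1$ in the bound for $\tilde B_a$ gives
$$|B_a(\xi)|\le C\max_{k,l}g\big((\theta_k-\theta_l)\operatorname{Re}\xi\big)^{M-1}\exp\big(C\max_k|\theta_k|\,|\operatorname{Im}\xi|\big).$$
By (5), $g$ grows at most polynomially, which proves the claim about the radius. Since $g\ge1$ and $q(M-1)\le s-1$, (6) and invariance under dilation give $[B_a]_q\le C$. ∎

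### S.2 Exact reproduction from the segments

Fix an interior point $o$ of $\Omega$. For a unit vector $w$ and an interior point $x$, put
$$\mu(w,x)=\max\{w^Tv:\|v\|_x\le1\}\in(0,1].$$
If $\|x'-x\|_x\le1/2$, then $\ell_i(x')/\ell_i(x)\in[1/2,3/2]$ for all $i$. Therefore
$$\rho,\ \ \mu(w,\cdot)\ \text{ and the local norms at $x$ and $x'$ agree within a factor of }2. \tag{8}$$

We first count the design points. Each center $c$ of $p$ has $\|c-p\|_p\le2Md\kappa\le1/16$, so $\rho(c)\le2\rho(p)$. The classes in Step 2 of Algorithm 1 are indexed by vectors of nonnegative integers, and $\rho\le\prod_i\ell_i^{1/F}$. Hence
$$\sum_p\rho(p)\le\Big(\sum_{j\ge0}(1+\kappa)^{-j/F}\Big)^F<\infty.$$
Each pair $(c,u)$ contributes at most $3\rho(c)/h$ points to $X_{M,h}$, so $N_M$ exists.

The sets $X_{M,h}$ increase as $h$ decreases. Thus at most $\sum_M2^{i-M}=2^i$ points have been listed after stage $i$ of Step 5. It follows that, for $n\ge2^{M+1}N_M$,
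$$\{x_1,\dots,x_n\}\supset X_{M,h}\quad\text{for some }h\le C/n. \tag{9}$$

**Lemma 2.** *There is $C_1\ge1$, depending only on $\Omega$, with the following property. Let $z$ be interior, $0\le\tau\le1/2$, $\|v\|_z\le1/4$ and $z'=z+\tau(o-z)+v$. Then $z'$ is interior and, for all unit vectors $w$,*
$$\rho(z)+\tau\le C_1\rho(z'),\qquad\mu(w,z')\le C_1(\mu(w,z)+\tau).$$

*Proof.* Write $z'=(1-\tau)z''+\tau o$ with $z''=z+v/(1-\tau)$. Then (8) applies to $z$ and $z''$. Since $\rho$ is concave, $\rho(z')\ge\rho(z)/4+\tau\rho(o)$. This gives the first inequality.

For the second we use the theorem of Hoffman (1952). It states that the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation, where the constant depends only on the coefficient matrix. Since $\|z'-z''\|\le\tau$, any $b$ with $\|b\|_{z'}\le1$ satisfies $|b^T\nabla\ell_i|\le\ell_i(z'')+\tau$ for all $i$. So $b$ is within distance $C\tau$ of the unit ball of $\|\cdot\|_{z''}$. Hence $\mu(w,z')\le\mu(w,z'')+C\tau\le2\mu(w,z)+C\tau$. ∎

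A hyperplane through the origin contains at most $d-1$ elements of $U$. Thus, for any unit vectors $w_1,\dots,w_M$, some $u\in U$ is orthogonal to none of them. By compactness, there is $\gamma>0$, depending only on $U$ and $M$, such that $u$ can always be chosen with $\min_k|u^Tw_k|\ge\gamma$. For this $u$, put
$$\omega_k=w_k/(u^Tw_k),\qquad\text{so that }u^T\omega_k=1.$$

**Lemma 3.** *The constant $\kappa$ can be chosen so that the following holds for all unit vectors $w_1,\dots,w_M$ and all interior $z$. There are centers $c_1,\dots,c_N$, with $N\le C$, and entire functions $B_1,\dots,B_N$ such that*
$$e(\xi\omega_k^Tz)=\sum_{i=1}^NB_i(\xi)\,e(\xi\omega_k^Tc_i),\qquad k=1,\dots,M,\quad\xi\in\mathbb R. \tag{10}$$
*Moreover, $\rho(c_i)\ge\rho(z)/C$, $[B_i]_2\le C$, and $B_i$ has radius $\rho(c_i)/2$.*

Near the boundary the segments are short, and Lemma 1 can handle only the directions with $\mu(w_k,z)\lesssim\rho(z)$. We remove the other directions by taking differences along their level sets, a classical device for ridge functions (see Buhmann and Pinkus, 1999). The differences are chosen to lead into the interior.

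*Proof.* Write $E_k(x)=e(\xi\omega_k^Tx)$ and $L_m=8M(2C_1^2)^m$. A *state of generation $m$* is a pair $(z,J)$, with $z$ interior and $J\subset\{1,\dots,M\}$, such that
$$\mu(w_k,z)\le L_m\rho(z)\quad\text{for }k\in J.$$
We show how to expand one state into centers and states of the next generation.

**Directions in $J$.** Let $p$ be the point chosen in the class of $z$. Then $\|z-p\|_p\le\kappa$. By Cramer's rule and the maximality of the determinant, $z=p+\kappa\sum_iy_ib_i$ with $|y_i|\le1$.

For each $i\le d$, apply Lemma 1 with $y=y_i$, taking $\theta_k=\kappa\omega_k^Tb_i$ for $k\in J$ and $\theta_k=0$ otherwise. By (8), $|\theta_k|\le2\kappa L_m\rho(z)/\gamma$. Multiplying the $d$ identities together, and then by $E_k(p)$, gives
$$E_k(z)=\sum_cB_c(\xi)E_k(c),\qquad k\in J. \tag{11}$$
Here $c$ runs over the $|A|^d$ centers of $p$. Each $B_c$ is a product of $d$ functions from Lemma 1 and has radius $2dC_0\kappa L_m\rho(z)/\gamma$. Also, by (8), $\|c-z\|_z\le2(2Md+1)\kappa\le1/8$.

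**Directions outside $J$.** For $l\notin J$, choose $b_l'$ with $\|b_l'\|_z\le1$ and $w_l^Tb_l'=\mu(w_l,z)$. Put
$$v_l=\frac1{8M}\Big[\mu(w_l,z)(o-z)-\big(w_l^T(o-z)\big)b_l'\Big].$$
Then $w_l^Tv_l=0$, so $E_l(v_l)=1$. Together with (11), this shows that for **every** $k\le M$,
$$\Big(E_k(z)-\sum_cB_cE_k(c)\Big)\prod_{l\notin J}\big(1-E_k(v_l)\big)=0.$$
Expanding the product, with $v_I=\sum_{l\in I}v_l$, gives
$$E_k(z)=\sum_cB_cE_k(c)+\sum_{\emptyset\ne I\subset J^c}(-1)^{|I|+1}\Big(E_k(z+v_I)-\sum_cB_cE_k(c+v_I)\Big). \tag{12}$$

**The new states.** Let $z'$ be $z+v_I$ or $c+v_I$. Then $z'=z+\tau(o-z)+v$, where
$$\tau=\frac1{8M}\sum_{l\in I}\mu(w_l,z)\le\frac18,\qquad\|v\|_z\le\frac18+\frac18.$$
For $k\in J$ we have $\mu(w_k,z)\le L_m\rho(z)$, and for $k\in I$ we have $\mu(w_k,z)\le8M\tau\le L_m\tau$. In both cases Lemma 2 gives
$$\mu(w_k,z')\le2C_1L_m(\rho(z)+\tau)\le L_{m+1}\rho(z').$$
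Thus $(z',J\cup I)$ is a state of generation $m+1$, and $\rho(z)\le C_1\rho(z')$.

**Iteration.** Start from the state $(z,\emptyset)$ of generation $0$ and apply (12) repeatedly. The set $J$ grows strictly, and no new states arise once $J=\{1,\dots,M\}$. So the process stops by generation $M$ and yields (10) with a bounded number of terms.

Each term comes from a chain of points $z=z_0,\dots,z_m$, with $m\le M$, and a center $c$ with $\|c-z_m\|_{z_m}\le1/8$. Hence $\rho(z_j)\le2C_1^M\rho(c)$ for all $j\le m$. Up to sign, the coefficient of the term is a product of at most $d(M+1)=q/2$ functions from Lemma 1. By Hölder's inequality, its $[\,\cdot\,]_2$ norm is at most $C$. Its radius is at most
$$4d(M+1)C_0C_1^ML_M\gamma^{-1}\,\kappa\,\rho(c).$$
None of $C_0,C_1,L_M,\gamma$ depends on $\kappa$. We fix $\kappa$ so small that this radius is at most $\rho(c)/2$. ∎

### S.3 Proof of Proposition 1

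Fix an integer $R>\nu+1/2$. The next lemma discretizes each segment, using a kernel that satisfies the conditions of Strang and Fix (1973).

**Lemma 4.** *There are $R_0\ge1$ and $C$, depending only on $\nu$, with the following property. Let $B$ have radius $\rho/2$, with $[B]_2<\infty$, and let $0<h\le\rho/(2R_0)$. Then there is $\Lambda(\xi)=\sum_{|jh|\le\rho}\lambda_je(jh\xi)$ such that*
$$\sum_j|\lambda_j|^2\le C[B]_2^2,\qquad\int_{\mathbb R}|\Lambda(\xi)-B(\xi)|^2|\xi|^{-2\nu-1}d\xi\le C[B]_2^2\,h^{2\nu}.$$

*Proof.* Assume $[B]_2=1$. Let $\chi_0$ be the product of $(\sin(\pi\xi)/(\pi\xi))^R$ and the Fourier transform of a smooth compactly supported function of integral one. Let $\chi$ be $\chi_0$ times the Taylor polynomial of degree $R-1$ of $1/\chi_0$ at $0$. Then $\chi$ has some radius $R_0\ge1$ and decays faster than any power on $\mathbb R$. For $|\xi|\le1/2$ and integers $m\neq0$,
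$$|\chi(\xi)-1|\le C|\xi|^R,\qquad|\chi(\xi+m)|\le C|\xi|^Rm^{-2}.$$

By the Paley–Wiener–Schwartz theorem, $B(\xi)\chi(h\xi)=\int\varphi(t)e(t\xi)\,dt$ for a smooth $\varphi$ supported in $[-\rho,\rho]$. Put $\lambda_j=h\varphi(jh)$. Poisson summation gives
$$\Lambda(\xi)=\sum_{m\in\mathbb Z}B(\xi+m/h)\,\chi(h\xi+m).$$
For $T\le1/(2h)$ we have $\int_{-T}^T|B(\xi+m/h)|^2d\xi\le2(1+|m|)/h$. Minkowski's inequality then gives
$$\int_{-T}^T|\Lambda-B|^2\le C\frac{(hT)^{2R}}h\Big(\sum_m(1+|m|)^{-3/2}\Big)^2\le C\frac{(hT)^{2R}}h.$$

Take $T=1/(2h)$. By Parseval's identity, $\sum_j|\lambda_j|^2=h\int_{-T}^T|\Lambda|^2\le C$. For $T\ge1/(2h)$, periodicity of $\Lambda$ gives $\int_{-T}^T|\Lambda-B|^2\le CT$. Summing over the shells $2^{j-1}/h<|\xi|\le2^j/h$ bounds the weighted integral by
$$Ch^{2\nu}\Big(\sum_{j<0}2^{j(2R-2\nu-1)}+\sum_{j\ge0}2^{-2\nu j}\Big)\le Ch^{2\nu}.\qquad∎$$

*Proof of Proposition 1.* For bounded $n$, take $\lambda=0$. Otherwise let $h$ be as in (9). For weights $\lambda$, put
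$$\mathcal R(\zeta)=e(\zeta^Tx)-\sum_i\lambda_ie(\zeta^Tx_i),\qquad\mathcal I(w)=\int_{\mathbb R}|\mathcal R(\xi w)|^2|\xi|^{-2\nu-1}d\xi.$$
For real $\lambda$, the variance in Proposition 1 is at most $C\mathcal I(w_k)$, by (1). It therefore suffices to find $\lambda$ with
$$\|\lambda\|\le C,\qquad\mathcal I(w_k)\le Ch^{2\nu}\quad(k=1,\dots,M). \tag{13}$$

We make two reductions. First, complex weights may be used. Passing to real parts replaces $\mathcal R(\zeta)$ by $(\mathcal R(\zeta)+\overline{\mathcal R(-\zeta)})/2$, which does not increase $\mathcal I$. Second, we may assume $\|w_k\|=1$. Indeed, $\mathcal I(tw)=|t|^{2\nu}\mathcal I(w)$ for $t\ne0$, and finiteness of $\mathcal I(w)$ forces $\mathcal R(0)=0$, so that $\mathcal I(0)=0$.

Suppose first that $\rho(x)\ge C_2h$. Here $C_2$ is so large that Lemma 3, applied at $z=x$, gives $\rho(c_i)\ge2R_0h$ for all $i$. Apply Lemma 4 to each $B_i$ with $\rho=\rho(c_i)$, and place the coefficients of the resulting $\Lambda_i$ at the points $c_i+jhu\in X_{M,h}$. The sum $\lambda$ of these $N\le C$ weight vectors has bounded norm. Since $u^T\omega_k=1$, (10) gives
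$$\mathcal R(\xi\omega_k)=\sum_{i=1}^N\big(B_i(\xi)-\Lambda_i(\xi)\big)e(\xi\omega_k^Tc_i).$$
Thus $\mathcal I(w_k)=|u^Tw_k|^{2\nu}\mathcal I(\omega_k)\le Ch^{2\nu}$.

Now let $x\in\Omega$ be arbitrary. Put $\eta=C_2h/\rho(o)$ and $z_j=x+j\eta(o-x)$ for $1\le j\le R$. For large $n$ we have $R\eta\le1$, and then $\rho(z_j)\ge C_2h$ by concavity. Moreover,
$$\Big|e(\xi w_k^Tx)-\sum_{j=1}^R(-1)^{j+1}\binom Rje(\xi w_k^Tz_j)\Big|=\big|1-e(\eta\xi w_k^T(o-x))\big|^R\le C\min(1,h|\xi|)^R.$$
The square of the right side has integral at most $Ch^{2\nu}$ against $|\xi|^{-2\nu-1}$. Combining the weights already found for $z_1,\dots,z_R$, with these binomial coefficients, proves (13). ∎

### S.4 Proofs of Theorems 1 and 2 and Corollary 1

The passage from variances to uniform errors follows Wang et al. (2020). Put $\beta=\min(\nu,1)/2$. By (1), $\int|\xi|^{2\beta}S(\xi)\,d\xi<\infty$, so $\Phi$ is Hölder continuous with exponent $2\beta$.

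**Lemma 5.** *Let $W,V\in\mathcal W_M$, $0\le\delta'\le\delta\le n^{-2\nu}$ and $Y=Z_W(X)+\sqrt{\delta'}\varepsilon$. Let $T$ be the predictor (2) with nugget $\delta$, built from either the kernel $k_W$ or the kernel $k_W+k_V$. Then*
$$\mathbb P\big(\|Z_W-T\|_\infty>C_3n^{-\nu}t\big)\le\exp(-t^2)\qquad\text{for }t\ge\sqrt{\log n},$$
*where $C_3$ depends only on $\Omega$, $M$ and $\Phi$.*

*Proof.* Consider first a process $Z'$ whose covariance is the kernel used in $T$, observed with noise of variance $\delta$. For these data, $T$ is the conditional expectation of $Z'$. Its error variance is therefore at most that of the weights in Proposition 1, applied to the $2M$ directions $(W,V)$. This is at most $Cn^{-2\nu}+C\delta\le Cn^{-2\nu}$. Since conditional expectation is an orthogonal projection, the increment of the error between $x$ and $x'$ has variance at most $\operatorname{Var}(Z'(x)-Z'(x'))\le C\|x-x'\|^{2\beta}$.

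The actual process and data are obtained by removing independent summands, which cannot increase the variance of a linear functional. So both bounds hold for $Z_W-T$. Dudley's entropy bound gives
$$\mathbb E\|Z_W-T\|_\infty\le Cn^{-\nu}+C\int_0^{Cn^{-\nu}}\sqrt{\log(2+C\epsilon^{-d/\beta})}\,d\epsilon\le Cn^{-\nu}\sqrt{\log n}.$$
By the Borell–TIS inequality, the supremum exceeds its mean by $y$ with probability at most $\exp(-y^2n^{2\nu}/C)$. See Adler and Taylor (2007) for both inequalities. ∎

*Proof of Theorem 1.* Apply Lemma 5 with $\delta'=0$ and the kernel $k_W$, and integrate the tail. ∎

*Proof of Theorem 2.* We compare two candidate predictors through a third that is valid for both, an idea taken from Goldenshluger and Lepski (2009). We combine this with the standard change-of-measure argument for likelihood estimators.

**Step 1: a finite net.** Suppose $|k_V-k_{V'}|\le\vartheta$ on $\Omega^2$. Then $K_V-K_{V'}$ has operator norm at most $n\vartheta$. Both regularized matrices have all eigenvalues at least $\delta$, so
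$$|\mathcal L(V)-\mathcal L(V')|\le\frac{n^2\vartheta}\delta+\frac{n\vartheta}{\delta^2}\|Y\|^2,\qquad\|\hat Z_V-\hat Z_{V'}\|_\infty\le\frac{2n^{3/2}\vartheta}{\delta^2}\|Y\|.$$
Take $\vartheta=\delta^2n^{-2-\nu}/2$. Since $\Phi$ is Hölder continuous and $\delta\ge n^{-a}$, there is a deterministic set $\mathcal N\subset\mathcal W_M$, with $|\mathcal N|\le n^{C_4}$, that always contains a point $\hat V$ satisfying
$$|\mathcal L(\hat V)-\mathcal L(\hat W)|\le1+\|Y\|^2/n,\qquad\|\hat Z_{\hat V}-\hat Z_{\hat W}\|_\infty\le n^{-\nu}\|Y\|/\sqrt n.$$

Let $t\ge\sqrt{\log n}$. Since $\operatorname{Var}Y_i\le2$, Jensen's inequality gives $\mathbb E\exp(\|Y\|^2/(8n))\le\sqrt2$. Hence $\|Y\|^2/n\le8t^2$ outside an event of probability at most $\sqrt2\exp(-t^2)$. In that case
$$\mathcal L(\hat V)\le\mathcal L(W)+12t^2,\qquad\|\hat Z_{\hat V}-\hat Z_{\hat W}\|_\infty\le3n^{-\nu}t. \tag{14}$$

**Step 2: one candidate.** Fix $V\in\mathcal N$, and write $\mathbb P_V$ for the model with true directions $V$. Let $T_V$ be the predictor with kernel $k_W+k_V$. Put $b=\sqrt{C_4+7}$ and $\Delta=C_3n^{-\nu}bt$. Lemma 5 applies to $T_V$ under both models, and to $\hat Z_V$ under $\mathbb P_V$. Therefore
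$$\mathbb P_W(\|Z_W-T_V\|_\infty>\Delta)\le\exp(-b^2t^2),\qquad\mathbb P_V(\|\hat Z_V-T_V\|_\infty>2\Delta)\le2\exp(-b^2t^2).$$
The event
$$\mathcal A_V=\{\|\hat Z_V-T_V\|_\infty>2\Delta,\ \ \mathcal L(V)\le\mathcal L(W)+12t^2\}$$
depends only on $Y$. On this event, the density of $Y$ under $\mathbb P_W$ is at most $\exp(6t^2)$ times its density under $\mathbb P_V$. Thus $\mathbb P_W(\mathcal A_V)\le2\exp((6-b^2)t^2)$.

**Step 3: a union bound.** We have $|\mathcal N|\le\exp(C_4t^2)$. So with $\mathbb P_W$-probability at least $1-5\exp(-t^2)$, (14) holds, no $\mathcal A_V$ occurs, and $\|Z_W-T_V\|_\infty\le\Delta$ for all $V\in\mathcal N$. Taking $V=\hat V$ gives
$$\|Z_W-\hat Z_{\hat W}\|_\infty\le3\Delta+3n^{-\nu}t\le Cn^{-\nu}t.$$
Integrating this tail bound over $t\ge\sqrt{\log n}$ completes the proof. ∎

*Proof of Corollary 1.* Fix $x$, and let $\lambda$ be the weights of Proposition 1 for the $2M$ directions $(W,V)$. Put $a=(K_V+\delta I)^{-1}Y$. Then $\hat Z_V(X)=Y-\delta a$ and $\|\hat Z_V\|_V^2+\delta\|a\|^2=Y^Ta$. Write
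$$f(x)-\hat Z_V(x)=\big[f(x)-\lambda^Tf(X)\big]-\big[\hat Z_V(x)-\lambda^T\hat Z_V(X)\big]+\delta\lambda^Ta.$$
On a reproducing kernel Hilbert space, the norm of a combination of point evaluations equals its standard deviation under the corresponding process. So the two brackets are bounded by $Cn^{-\nu}\|f\|_W$ and $Cn^{-\nu}\sqrt{Y^Ta}$. The last term is bounded by $C\sqrt\delta\sqrt{Y^Ta}$. This proves the first claim.

For $V=W$ we have $Y^Ta\le\|f\|_W\sqrt{a^TK_Wa}\le\|f\|_W\sqrt{Y^Ta}$. The minimum over $V$ of $Y^T(K_V+\delta I)^{-1}Y$ is therefore at most $\|f\|_W^2$, which proves the second claim. ∎

### S.5 Proof of Theorem 3

Here $\Omega$ is not rescaled, and it need not be a polytope.

**Lemma 6.** *Suppose $N$ disjoint open intervals of length $h\le1$ have their midpoints in $w_1^T\Omega$ and contain none of the numbers $w_1^Tx_i$. Then $\mathrm{err}\ge c_*M^{-1/2}h^\nu\sqrt{\log(N+1)}$, where $c_*>0$ depends only on $\Phi$.*

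*Proof.* Let the midpoints be $t_j=w_1^Tz_j$ with $z_j\in\Omega$. Fix a smooth $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. For $a\in\mathbb R^N$, put $f_a(t)=\sum_ja_j\varphi((t-t_j)/h)$.

The supports are disjoint, so $\|f_a\|_{H^m}^2\le Ch^{1-2m}\|a\|^2$ for $m=0$ and $m=R$. By Hölder's inequality on the Fourier side and (1), the norm of $f_a$ in the reproducing kernel Hilbert space of $\Phi$ is at most $Ch^{-\nu}\|a\|$. Since $f_a$ vanishes at every $w_1^Tx_i$, we have for all $\lambda\in\mathbb R^n$
$$\|a\|^2=\sum_ja_jf_a(t_j)-\sum_i\lambda_if_a(w_1^Tx_i)\le Ch^{-\nu}\|a\|\operatorname{Var}\Big(\sum_ja_jZ_1(t_j)-\sum_i\lambda_iZ_1(w_1^Tx_i)\Big)^{1/2}.$$

Condition on the values $Z_1(w_1^Tx_i)$, on $Z_2,\dots,Z_M$, and on the randomization. This fixes $\tilde Z$. By the last display, the vector $(Z_W(z_j)-\tilde Z(z_j))_j$ is conditionally Gaussian with covariance at least $C^{-2}M^{-1}h^{2\nu}I$. It thus has the law of $C^{-1}M^{-1/2}h^\nu G$ plus an independent vector, where $G\sim N(0,I_N)$.

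By symmetry and convexity, adding an independent vector cannot decrease the expected maximum norm. Finally, $\mathbb E\max_j|G_j|$ is at least an absolute constant times $\sqrt{\log(N+1)}$. ∎

*Proof of Theorem 3.* In each part we exhibit intervals to which Lemma 6 applies.

1. Split a fixed subinterval of $w_1^T\Omega$, of positive length at most one, into $2n$ equal parts. At least $n$ of them have no projected design point in their interior.

2. Put $t=(2n)^{-1/d}$. The set of points of $\Omega$ with coordinate sum less than $t$ has volume at most $1/(2n)$. With probability at least $1/2$ it contains no design point. On this event, use the single interval $(0,t/\sqrt d)$.

3. The $2^d$ sets $\{x\in\Omega:\|x-v\|_1<1/2\}$, with $v$ a vertex, are disjoint. One of them contains at most $N$ design points. For that $v$, take $w_1=d^{-1/2}(\mathbf 1-2v)$, so that $w_1^T(x-v)=\|x-v\|_1/\sqrt d$ on $\Omega$. Split $(w_1^Tv,\ w_1^Tv+1/(2\sqrt d))$ into $2N$ equal parts. At least $N$ of them have no projected design point in their interior.

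4. For $\|x\|\le1$ and $0<h<1$, the unit vectors $w$ with $w^Tx>1-h$ have normalized surface measure at most $C_dh^{(d-1)/2}$. Let $h$ be a sufficiently small multiple of $n^{-2/(d-1)}$. By a union bound, some unit vector $w_1$ has $w_1^Tx_i\le1-h$ for all $i$. Use the single interval $(1-h,1)$. ∎
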